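# Sharp Rates for Sparse Suboptimal Solutions in Regularized Learning, for Every Bounded Kernel

Claude

*Autonomous unpublished manuscript*

Regularized learning problems are minimized approximately over linear combinations of $n$ kernel units centered at data points. For every bounded kernel, the worst-case loss of accuracy is determined by the Kolmogorov widths $d_n$ of the set of kernel units, up to constants and an arbitrarily small relative shift of $n$. For convex regression losses, it is $\min\{1,d_n^2/(\gamma n)\}$ in Tikhonov regularization and $\min\{1,rd_n/\sqrt n\}$ in Ivanov regularization. The upper bounds are constructive. They extend to nonadditive and nonconvex error functionals and, under feasibility margins, to Phillips and Miller regularizations.

## 1 Introduction

Let $X$ be a nonempty set, $K$ a positive-semidefinite kernel on $X$ with $s_K=\sup_x\sqrt{K(x,x)}<+\infty$, $\mathcal H_K$ its reproducing kernel Hilbert space, and $K_x=K(x,\cdot)$. A data sample $z=\{(x_i,y_i)\}_{i=1}^m$ and a loss function $V$ define the empirical error $\frac1m\sum_iV(f(x_i),y_i)$. Tikhonov regularization minimizes the sum of this error and $\gamma\|f\|_K^2$, whereas Ivanov, Phillips, and Miller regularizations constrain the norm, the error, or both. The solutions are linear combinations of the elements of $G_{K_x}=\{K_{x_1},\dots,K_{x_m}\}$, usually of all of them. So one asks how much the optimal value increases when only $n$ elements may be used. We denote this increase by $e_n$.

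For the square loss and the Tikhonov problem $T_\gamma$, with solution $f^o_\gamma$, Gnecco and Sanguineti (2010, theorem 2) proved that

$$e_n(T_\gamma)\le \frac{2\xi_{\lfloor n/2\rfloor}^2}{n}\,(s_K^2+\gamma)\,\|f^o_\gamma\|_G^2. \tag{1.1}$$

Here $\|f\|_G=\min\{\sum_i|c_i|:f=\sum_ic_iK_{x_i}\}$ is the variation of $f$, and $\xi_l$ is the least $\xi$ such that $l$ sets of diameter at most $\xi$ cover $G_{K_x}$. For Ivanov regularization, they obtained the order $\xi_{\lfloor n/2\rfloor}/\sqrt n$. They left open the extension of greedy rates of order $1/n$ to the constrained problems, and the gain offered by centers outside the sample.

Three other lines of work bear on the question.

- Greedy and stochastic gradient methods give rates of order $1/n$ for several convex losses (Zhang, 2002; Clarkson, 2010; Rakhlin, Shamir, & Sridharan, 2012). These rates do not improve with the regularity of the kernel.
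- Nyström methods adapt to the spectrum of the kernel, for the square loss (Bach, 2013; Rudi, Camoriano, & Rosasco, 2015; Musco & Musco, 2017) and for convex Lipschitz losses (Della Vecchia, De Vito, Mourtada, & Rosasco, 2020). The related lower bounds concern special kernels (Cesa-Bianchi, Mansour, & Shamir, 2015) or centers fixed before the outputs are seen (Wild, Kanagawa, & Sejdinovic, 2021).
- Greedy approximation of a given function has been analyzed through widths (Wenzel, Santin, & Haasdonk, 2023) and entropy numbers (Li & Siegel, 2024).

We determine the order of the worst case of $e_n$ for each kernel separately. Let $G_K=\{K_x:x\in X\}$, with Kolmogorov widths

$$d_k=\inf_{\dim W\le k}\ \sup_{x\in X}\operatorname{dist}(K_x,W).$$

Section 2 introduces a quantity $\tau_n$ that is at most $s_K^2/n$, at most $2\xi^2_{\lfloor n/2\rfloor}/n$, and at most $64d^2_{\lfloor n/2\rfloor}/n$. Theorem 1 gives

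$$e_n(T_\gamma)\le\tau_n(\tau_n+\gamma)\|f^o_\gamma\|_G^2. \tag{1.2}$$

This implies equation 1.1 on every sample. It replaces covering diameters by widths, and the constant $s_K^2$ by a term that vanishes as $n$ grows. Theorems 2 to 4 treat arbitrary convex error functionals, with no smoothness or growth condition, and the constrained problems.

Our main result is theorem 5. It shows that, for every kernel, equation 1.2 has the optimal order when expressed through widths, as do the Tikhonov and Ivanov bounds for convex regression losses. Proposition 5 shows that free centers do not improve the Tikhonov rate for Sobolev kernels.

To our knowledge, theorems 1 to 5 and proposition 5 are new, with one qualification. For the square loss and additive convex Lipschitz losses, upper bounds comparable to those in theorem 5(ii) can also be derived from spectral-norm estimates for Nyström approximation. For those losses, the contribution of that item is the lower bound. Borrowed techniques are credited where they are used, and two auxiliary lemmas are proved in the appendix.

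## 2 Regularized Problems and Widths

An *error functional* is a map $\mathcal E(f)=F(f(x_1),\dots,f(x_m))$, where $F:\mathbb R^m\to[0,+\infty)$ is continuous. We let $\Phi_\gamma=\mathcal E+\gamma\|\cdot\|_K^2$. Table 1 lists the four problems, for $\gamma,r,\eta>0$.

**Table 1: The Regularized Problems.**

| Technique | Problem | Functional | Hypothesis set |
|---|---|---|---|
| Tikhonov | $T_\gamma$ | $\Phi_\gamma$ | $\mathcal H_K$ |
| Ivanov | $I_r$ | $\mathcal E$ | $\Vert f\Vert_K\le r$ |
| Phillips | $P_\eta$ | $\Vert\cdot\Vert_K^2$ | $\mathcal E(f)\le\eta^2$ |
| Miller | $M_{r,\eta}$ | $\Phi_{(\eta/r)^2}$ | $\Vert f\Vert_K\le r$ and $\mathcal E(f)\le\eta^2$ |

Projection onto $\operatorname{span}G_{K_x}$ preserves $\mathcal E$ and does not increase the norm. So every feasible problem has a solution in this finite-dimensional space. Let $\operatorname{span}_nG$ be the set of linear combinations of at most $n$ elements of $G$. For each problem, $e_n$ is the infimum of the functional over the feasible elements of $\operatorname{span}_nG_{K_x}$, minus its minimum over the hypothesis set.

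We write

$$\|f\|_\infty=\max_{i\le m}|f(x_i)|,\qquad \langle f,g\rangle_\gamma=\frac1m\sum_if(x_i)g(x_i)+\gamma\langle f,g\rangle_K,$$

and $\|f\|_\gamma^2=\langle f,f\rangle_\gamma$. For the square loss, first-order optimality gives

$$\Phi_\gamma(g)-\Phi_\gamma(f^o_\gamma)=\|g-f^o_\gamma\|_\gamma^2. \tag{2.1}$$

For $S\subseteq\{1,\dots,m\}$, let $H_S=\operatorname{span}\{K_{x_i}:i\in S\}$. Let $P_S$ be the orthogonal projection of $\mathcal H_K$ onto $H_S$, and $K[S]$ the Gram matrix of these units. Define

$$p_l=\min_{|S|\le l}\max_i\|K_{x_i}-P_SK_{x_i}\|_K,\qquad \tau_n=\min_{0\le l<n}\frac{p_l^2}{n-l}. \tag{2.2}$$

The idea of spending part of the $n$ units on a coarse approximation of the dictionary comes from Makovoz (1996).

**Proposition 1.** *For every sample and every positive integer $n$, the following hold:*

*i. $\tau_n\le s_K^2/n$ and, for $n\ge2$, $\tau_n\le2\xi^2_{\lfloor n/2\rfloor}/n$.*

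*ii. $\tau_n\le 8n^2d_k^2/(n-k)^3$ for $0\le k<n$.*

**Proof.** (i) Take $l=0$ and $l=\lfloor n/2\rfloor$. Selecting one unit in each set of a cover shows that $p_l\le\xi_l$.

(ii) We use the inequality

$$p_l\le\frac{l+1}{l+1-k}\,d_k\qquad(k\le l). \tag{2.3}$$

This maximal-volume comparison is not claimed as new (see Neumayer & Ullrich, 2026, and, for $k=l$, Binev et al., 2011). We include its short proof.

We may assume that $\dim\operatorname{span}G_{K_x}>l$. Let $S$ maximize $\det K[S]$ among sets of size $l$. Suppose that $h=\operatorname{dist}(K_{x_i},H_S)>0$, and let $S'=S\cup\{i\}$. By Cramer's rule and maximality, each diagonal entry of $K[S']^{-1}$ is at most $\det K[S]/\det K[S']=h^{-2}$. By the Eckart–Young theorem, the $l+1-k$ smallest eigenvalues of $K[S']$ sum to at most $(l+1)d_k^2$. Their reciprocals sum to at most $(l+1)h^{-2}$. The Cauchy–Schwarz inequality gives $(l+1-k)^2\le(l+1)^2d_k^2/h^2$, which proves equation 2.3.

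Now take $l=\lfloor(n+k-1)/2\rfloor$. Then $l+1\le n$, and both $l+1-k$ and $n-l$ are at least $(n-k)/2$. ∎

## 3 Sparse Interpolation

In sections 3 to 5, we fix $l$ and a set $S_0$ attaining the minima in equation 2.2. We let $p=p_l$ and $N=n-l$, so that $\tau_n=p^2/N$. We assume $\tau_n>0$, since otherwise $H_{S_0}=\operatorname{span}G_{K_x}$ and all the upper bounds are trivial.

For a given $f\in\mathcal H_K$, set

$$\delta_S=\|f-P_Sf\|_\infty,\qquad R_S=\|f-P_Sf\|_K^2=\|f\|_K^2-\|P_Sf\|_K^2.$$

Replacing $f$ by $P_Sf$ moves the fitted values by at most $\delta_S$ and lowers the stabilizer by $R_S$. The next proposition lets the second effect pay for the first.

**Proposition 2.** *Let $f\in\mathcal H_K$. Each of the following conclusions holds for some $S$ with $|S|\le n$:*

*i. If $\phi:[0,+\infty)\to(0,+\infty)$ is nondecreasing and $\tau_n\int_0^{\|f\|_K^2}\phi(R)^{-2}dR\le1$, then $\delta_S<\phi(R_S)$.*

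*ii. $\delta_S\le\sqrt{\tau_n}\,\|f\|_K$.*

*iii. If $B>0$ and $R_{S'}\le B\delta_{S'}$ for every $S'$ with $\delta_{S'}>2\tau_nB$, then $\delta_S\le2\tau_nB$.*

**Proof.** (i) Obtain $S_{j+1}$ from $S_j$ by adding an index $i$ that maximizes $|(f-P_{S_j}f)(x_i)|$. Write $\delta_j,R_j$ for $\delta_{S_j},R_{S_j}$, and suppose that $\delta_j\ge\phi(R_j)$ for $j=0,\dots,N$.

The vector $w=K_{x_i}-P_{S_j}K_{x_i}$ satisfies $|\langle f-P_{S_j}f,w\rangle_K|=\delta_j$ and $0<\|w\|_K\le p$. Hence

$$R_j-R_{j+1}=\delta_j^2/\|w\|_K^2\ge\phi(R_j)^2/p^2.$$

By monotonicity, $\int_{R_{j+1}}^{R_j}\phi^{-2}\ge p^{-2}$. Summing gives $\int_0^{\|f\|_K^2}\phi^{-2}\ge(N+1)/p^2>1/\tau_n$, a contradiction.

(ii) For $f\ne0$, take the constant function $\phi=\sqrt{\tau_n}\|f\|_K$.

(iii) Take $\phi(R)=\max\{2\tau_nB,R/B\}$, for which $\int_0^\infty\phi^{-2}=1/\tau_n$. If the set given by item i had $\delta_S>2\tau_nB$, we would get $\delta_S<R_S/B\le\delta_S$. ∎

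The selection rule and the identity for $R_j-R_{j+1}$ are those of $f$-greedy interpolation, and item ii is essentially contained in Wenzel et al. (2023). What we add is the freedom to choose $\phi$. For $0\ne f\in\operatorname{span}G_{K_x}$, item iii applies with $B=\|f\|_G$, because

$$R_S=\langle f,f-P_Sf\rangle_K\le\|f\|_G\,\delta_S. \tag{3.1}$$

We need only the following property of the error functional.

**Assumption 1.** *There exist $L>0$ and $q\in(0,1]$ such that for all $f,g\in\mathcal H_K$, some $a\in[0,1]$ satisfies $\mathcal E(ag)\le\mathcal E(f)+L\|f-g\|_\infty^q$.*

It holds with $a=1$ whenever $F$ is Hölder continuous in the maximum norm, whether convex or not. It also holds for all convex functionals, however fast they grow.

**Proposition 3.** *Let $\mathcal E$ be convex and $\theta>0$. Then assumption 1 holds with $q=1$ and every positive $L\ge\theta^{-1}\sup\{\mathcal E(h):\|h\|_\infty\le\theta\}$.*

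**Proof.** Let $\delta=\|f-g\|_\infty$, which we may assume positive. Set $h=\theta(g-f)/\delta$ and $a=\theta/(\theta+\delta)$. Then $ag=af+(1-a)h$, so $\mathcal E(ag)\le\mathcal E(f)+(\delta/\theta)\mathcal E(h)$. ∎

## 4 Upper Bounds for Tikhonov-Regularized Learning

We begin with the setting of equation 1.1.

**Theorem 1.** *For the square loss, every sample, every $\gamma>0$, and every positive integer $n$, the following hold:*

*i. $e_n(T_\gamma)\le\tau_n(\tau_n+\gamma)\|f^o_\gamma\|_G^2$.*

*ii. If $f_n$ minimizes $\Phi_\gamma$ over $\operatorname{span}_nG_{K_x}$ within $\varepsilon_n$, then*

$$\|f_n-f^o_\gamma\|_K^2\le\tau_n(1+\tau_n/\gamma)\|f^o_\gamma\|_G^2+\varepsilon_n/\gamma.$$

**Proof.** (i) We run the orthogonal greedy algorithm in $\langle\cdot,\cdot\rangle_\gamma$, starting from $S_0$. The recursion is that of DeVore and Temlyakov (1996), with orthogonalized units as in Li and Siegel (2024).

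Let $B=\|f^o_\gamma\|_G$. Let $v_j$ be the residual of the $\gamma$-orthogonal projection of $f^o_\gamma$ onto $H_{S_j}$, and $E_j=\|v_j\|_\gamma^2$. Obtain $S_{j+1}$ by adding an index $i$ that maximizes $|\langle v_j,K_{x_i}\rangle_\gamma|$, and set $w_j=K_{x_i}-P_{S_j}K_{x_i}$. By equation 2.1, $e_n(T_\gamma)\le E_N$, so we may assume $E_N>0$.

For $j<N$, we have $E_j=\langle v_j,f^o_\gamma\rangle_\gamma\le B|\langle v_j,w_j\rangle_\gamma|$. Thus $w_j\ne0$ and $E_{j+1}\le E_j-E_j^2/(B^2\|w_j\|_\gamma^2)$. Dividing by $E_jE_{j+1}$ and summing, we get

$$\frac1{E_N}\ge\frac1{B^2}\sum_{j<N}\frac1{\|w_j\|_\gamma^2}\ge\frac{N^2}{B^2\sum_{j<N}\|w_j\|_\gamma^2}.$$

The functions $u_j=w_j/\|w_j\|_K$ are orthonormal in $\mathcal H_K$ and orthogonal to $H_{S_0}$. By Bessel's inequality, $\sum_ju_j(x_i)^2\le\|K_{x_i}-P_{S_0}K_{x_i}\|_K^2\le p^2$ for every $i$. Since $\|w_j\|_K\le p$,

$$\sum_{j<N}\|w_j\|_\gamma^2\le p^2(p^2+N\gamma)=N^2\tau_n(\tau_n+\gamma).$$

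(ii) By equation 2.1, $\gamma\|f_n-f^o_\gamma\|_K^2\le e_n(T_\gamma)+\varepsilon_n$. ∎

The next estimate involves neither the variation nor the sample size.

**Theorem 2.** *Let assumption 1 hold, and let $\Delta=L^{2/(2-q)}(\tau_n/\gamma)^{q/(2-q)}$. For every $f\in\mathcal H_K$, there exists $g\in\operatorname{span}_nG_{K_x}$ with*

$$\|g\|_K\le\|f\|_K\quad\text{and}\quad\Phi_\gamma(g)\le\Phi_\gamma(f)+\Delta.$$

*In particular, $e_n(T_\gamma)\le L^2\tau_n/\gamma$ for every convex or Lipschitz error functional.*

**Proof.** For $\phi(R)=((\Delta+\gamma R)/L)^{1/q}$,

$$\int_0^\infty\phi^{-2}=\frac{q}{2-q}\,\frac{L^{2/q}}{\gamma\,\Delta^{(2-q)/q}}\le\frac1{\tau_n}.$$

Proposition 2(i) gives $S$ with $L\delta_S^q\le\Delta+\gamma R_S$. Let $g=aP_Sf$, with $a$ from assumption 1. Then

$$\Phi_\gamma(g)\le\mathcal E(f)+L\delta_S^q+\gamma(\|f\|_K^2-R_S)\le\Phi_\gamma(f)+\Delta.\qquad∎$$

**Remark 1.** No rule that selects centers without using the outputs, such as leverage-score sampling, can yield theorem 2. Let the Gram matrix be the identity, $m>n$, and $\mathcal E(f)=\max_i|f(x_i)-y_i|$. Given $S$ of size $n$, let $y$ be the indicator of an index outside $S$. Then $\Phi_\gamma\ge1$ on $H_S$ and $\min\Phi_\gamma\le\gamma$, whereas theorem 2 gives $e_n(T_\gamma)\le1/(\gamma n)$.

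**Remark 2.** Since $\|g\|_K\le\|f\|_K$, statistical learning bounds that hold uniformly on balls of $\mathcal H_K$, such as those of Gnecco and Sanguineti (2010), apply to $g$ whenever they apply to $f$.

## 5 Upper Bounds for Ivanov-, Phillips-, and Miller-Regularized Learning

**5.1 Ivanov Regularization.** Projections preserve the norm constraint, so proposition 2 applies directly.

**Theorem 3.** *For every sample and every positive integer $n$, the following hold:*

*i. Under assumption 1, if $f^o\in\operatorname{span}G_{K_x}$ solves problem $I_r$, then*

$$e_n(I_r)\le L\min\{r\sqrt{\tau_n},\ 2\tau_n\|f^o\|_G\}^q.$$

*ii. For the square loss and $r=\|f^o_\gamma\|_K>0$, $\ e_n(I_r)\le4\tau_n(\tau_n+\gamma)\|f^o_\gamma\|_G^2$.*

**Proof.** (i) Apply assumption 1 to $P_Sf^o$, with $S$ from proposition 2(ii) or 2(iii).

(ii) The function $f=f^o_\gamma$ solves problem $I_r$. By equation 2.1,

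$$\mathcal E(P_Sf)-\mathcal E(f)=\|f-P_Sf\|_\gamma^2+\gamma R_S\le\delta_S^2+2\gamma R_S.$$

Conclude by proposition 2(iii) and equation 3.1. ∎

For a given variation, the order $\xi_{\lfloor n/2\rfloor}/\sqrt n$ of Gnecco and Sanguineti (2010, theorem 3) is thus at least squared, for every convex loss.

**5.2 Phillips Regularization.** Here the hypothesis set may contain no sparse function, so we require a margin.

**Theorem 4.** *Let $\mathcal E$ be convex and $f^o$ solve problem $P_\eta$. Suppose that $\bar f\in\mathcal H_K$ and $\theta,D>0$ satisfy $\|\bar f\|_K^2\le\|f^o\|_K^2+D$ and*

$$\mathcal E(\bar f+h)\le\eta^2\quad\text{whenever }\|h\|_\infty\le\theta.$$

*If $2\tau_nD\le\theta^2$, then $e_n(P_\eta)\le2\tau_nD^2/\theta^2$.*

For the square loss, every $\bar f$ with $\mathcal E(\bar f)<\eta^2$ has the margin $\theta=\eta-\mathcal E(\bar f)^{1/2}$.

**Proof.** For $u\in[0,1]$, let $f_u=(1-u)f^o+u\bar f$. By convexity, $\|f_u\|_K^2\le\|f^o\|_K^2+uD$, and every $g$ with $\|g-f_u\|_\infty\le u\theta$ is feasible.

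Let $t=2\tau_nD/\theta^2$ and $B=D/\theta$, so that $2\tau_nB=t\theta$. We verify the hypothesis of proposition 2(iii) for $f_t$. If $\delta_S>t\theta$, define $v\in(0,1)$ by $v/(1-v)=\delta_S/\theta-t$. Set

$$g=(1-v)P_Sf_t+v\bar f,\qquad u=v+(1-v)t.$$

Then $\|g-f_u\|_\infty=(1-v)\delta_S=u\theta$, so $g$ is feasible. By the optimality of $f^o$,

$$0\le\|g\|_K^2-\|f^o\|_K^2\le(1-v)(tD-R_S)+vD,$$

which gives $R_S\le B\delta_S$.

Hence some $S$ with $|S|\le n$ has $\delta_S\le t\theta$. The function $P_Sf_t$ is then feasible, and its squared norm is at most $\|f^o\|_K^2+tD$. ∎

**5.3 Miller Regularization.** Let $\gamma=(\eta/r)^2$. Every $g$ with $\Phi_\gamma(g)\le\eta^2$ satisfies both constraints. Therefore $e_n(M_{r,\eta})=e_n(T_\gamma)$ whenever $\min\Phi_\gamma+e_n(T_\gamma)\le\eta^2$. So the bounds of section 4 hold for problem $M_{r,\eta}$ as soon as they are at most $\eta^2-\min\Phi_\gamma$.

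## 6 Matching Lower Bounds

For each kernel, we construct a function that no choice of $n$ data centers approximates well. The construction combines nearly maximal volume with a counting argument of a kind that is standard in $n$-term approximation. To handle losses of linear growth, we use the truncated error

$$\mathcal Q(h)=\frac1m\sum_{i=1}^m\min\{1,h(x_i)^2\}.$$

Below, $|\cdot|$ is the Euclidean norm, and $\mathbb R^S$ is the space of vectors supported in $S$.

**Proposition 4.** *For every $\varepsilon\in(0,1)$, there exists $\kappa\in(0,1)$ with the following property. Let $K$ be a bounded kernel, $n\ge1$, $\gamma\ge0$, $d=d_{\lfloor(1+\varepsilon)n\rfloor}>0$, and $\sigma=\varepsilon d^2/(24n)$. Then there exist $m\le2n$ points $x_i\in X$ and $f=\frac1m\sum_ib_iK_{x_i}$ such that*

$$\|f\|_\gamma\le1,\qquad\|f\|_\infty\le1,\qquad \max_ib_i^2\le\frac1{\sigma(\sigma+\gamma)}, \tag{6.1}$$

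$$\mathcal Q(f-g)+\gamma\|f-g\|_K^2\ge\kappa\quad\text{for every }g\in\operatorname{span}_nG_{K_x}. \tag{6.2}$$

**Proof.** Let $j=\lceil\varepsilon n/3\rceil$ and $m=n+3j-2$. Then $m-1\le\lfloor(1+\varepsilon)n\rfloor$, $m\le2n$, and $j\ge\varepsilon m/6$.

Since $d_{m-1}\ge d>0$, the supremum of the Gram determinants of $m$ points of $X$ is positive, and it is finite because $K$ is bounded. Choose points that attain at least half of it. Let $h_i$ be the distance from $K_{x_i}$ to the span $W_i$ of the other $m-1$ units. Replacing $x_i$ by $x$ multiplies the determinant by $\operatorname{dist}(K_x,W_i)^2/h_i^2$, so $h_i^2\ge d^2/2$. Let $A$ be the Gram matrix divided by $m$. Then

$$\operatorname{tr}A^{-1}=m\sum_ih_i^{-2}\le8n^2/d^2\le j/\sigma.$$

So fewer than $j$ eigenvalues of $A$ are smaller than $\sigma$. Let $\Pi$ be the spectral projection for the remaining ones.

Set $M=(A^2+\gamma A)^{1/2}$ and $U=AM^{-1}$, which is a symmetric contraction. The function $\frac1m\sum_ic_iK_{x_i}$ has the vector of values $UMc$ and the squared $\gamma$-norm $|Mc|^2/m$.

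For $|S|\le n$ and $|J|<j$, let

$$W_{S,J}=\ker\Pi+M\mathbb R^S+U\mathbb R^J.$$

There are at most $4^m$ such subspaces, each of codimension at least $j$. Apply lemma 1 in the appendix with $\alpha=\varepsilon/6$ and the contractions $\Pi$, $U\Pi$, and $\sqrt{\sigma(\sigma+\gamma)}M^{-1}\Pi$. It provides $\kappa\le\varepsilon/6$ and a vector $\zeta$. With $b=M^{-1}\Pi\zeta$, the three bounds in equation 6.1 hold.

Let $g=\frac1m\sum_ic_iK_{x_i}$ with $c\in\mathbb R^S$ and $|S|\le n$. Set $w=M(b-c)$ and $J=\{i:|(Uw)_i|>1\}$. If $|J|\ge j$, then $\mathcal Q(f-g)\ge j/m\ge\kappa$.

Otherwise, let $w'$ be the projection of $w$ onto $U\mathbb R^J$. For $i\in J$, we have $(Uw)_i=(Uw')_i$, so $\sum_{i\in J}(Uw)_i^2\le|w'|^2$. The left-hand side of equation 6.2 is therefore at least

$$\frac1m\Big(|w|^2-\sum_{i\in J}(Uw)_i^2\Big)\ge\frac{|w-w'|^2}m\ge\frac{\operatorname{dist}(\zeta,W_{S,J})^2}{m}\ge\kappa,$$

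where we used $w-w'-\zeta\in W_{S,J}$. ∎

We now define three worst-case quantities, in which the samples may have any size.

- For the square loss, $\Gamma^{\rm var}_n(\gamma)$ is the least constant such that $e_n(T_\gamma)\le\Gamma_n^{\rm var}(\gamma)\|f^o_\gamma\|_G^2$ for all samples.
- For a loss $V(u,y)=\psi(u-y)$, $\Gamma^T_n(\gamma)$ and $\Gamma^I_n(r)$ are the suprema of $e_n(T_\gamma)$ and $e_n(I_r)$ over the samples with $|y_i|\le1$.

We write $\Gamma_n\approx h(d_n^2/n)$ if, for every $\varepsilon\in(0,1)$ and all $n\ge1$,

$$c\,h\big(d^2_{\lfloor(1+\varepsilon)n\rfloor}/n\big)\le\Gamma_n\le C\,h\big(d^2_{\lfloor(1-\varepsilon)n\rfloor}/n\big),$$

where $c,C>0$ depend only on $\varepsilon$ and the loss. They do not depend on $X$, $K$, $n$, $\gamma$, or $r$.

**Theorem 5 (optimal rates).** *For every bounded kernel, the following hold:*

*i. For the square loss,*

$$\Gamma^{\rm var}_n(\gamma)\approx\frac{d_n^2}n\Big(\frac{d_n^2}n+\gamma\Big).$$

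*ii. For every convex $\psi:\mathbb R\to[0,+\infty)$ with $\psi(0)=0$ and $\psi(\pm\frac12)>0$,*

$$\Gamma^T_n(\gamma)\approx\min\Big\{1,\frac{d_n^2}{\gamma n}\Big\},\qquad\Gamma^I_n(r)\approx\min\Big\{1,\frac{r\,d_n}{\sqrt n}\Big\}.$$

*iii. For the nonconvex loss $\psi(t)=|t|^q$, $0<q<1$,*

$$\Gamma^T_n(\gamma)\approx\min\Big\{1,\frac{d_n^2}{\gamma n}\Big\}^{q/(2-q)}.$$

**Proof.** By proposition 1(ii), $\tau_n\le8\varepsilon^{-3}d^2_{\lfloor(1-\varepsilon)n\rfloor}/n$. The upper bounds follow from theorems 1 to 3 and the trivial estimate $e_n\le\mathcal E(0)$. In item ii, proposition 3 with $\theta=1$ gives $L=\max\psi(\pm2)$. In item iii, $L=1$.

For the lower bounds, we may assume $d_{\lfloor(1+\varepsilon)n\rfloor}>0$. We use the notation of proposition 4.

(i) Let $y_i=f(x_i)+\gamma b_i$. Then $f$ satisfies the first-order condition of problem $T_\gamma$, so $f=f^o_\gamma$. By equations 2.1, 6.2, and 6.1,

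$$e_n(T_\gamma)\ge\kappa\ge\kappa\,\sigma(\sigma+\gamma)\|f\|_G^2.$$

(ii) Let $\beta$ be the constant of lemma 2 in the appendix. Suppose that

$$0<a\le\beta,\qquad2\gamma a\max_i|b_i|\le\beta, \tag{6.3}$$

and let $\gamma'\in\{0,\gamma\}$. Let $\rho$ be the distribution that picks $x_i$ uniformly and draws $y$ from the measure of lemma 2 for $u_0=af(x_i)$ and $s=-2\gamma'ab_i$. Denote its expected error by $\mathcal E_\rho$. When the inequality of that lemma is averaged over $i$, the linear terms give $-2\gamma'\langle af,g-af\rangle_K$. So for all $g\in\mathcal H_K$,

$$\mathcal E_\rho(g)-\mathcal E_\rho(af)\ge\beta\mathcal Q(g-af)+\gamma'\big(\|g-af\|_K^2+\|af\|_K^2-\|g\|_K^2\big). \tag{6.4}$$

Since $\mathcal Q(ah)\ge a^2\mathcal Q(h)$, equation 6.2 gives, for $g\in\operatorname{span}_nG_{K_x}$,

$$\mathcal Q(g-af)+\gamma\|g-af\|_K^2\ge\kappa a^2. \tag{6.5}$$

It suffices to prove the lower bounds for $\mathcal E_\rho$. Indeed, samples drawn from $\rho$ have their inputs among $x_1,\dots,x_m$. On a ball of $\mathcal H_K$, their empirical errors are equi-Lipschitz functions of the bounded vector $(g(x_i))_{i\le m}$. By the strong law of large numbers, they converge almost surely to $\mathcal E_\rho$, uniformly on the ball. Problem $T_\gamma$ can also be restricted to a fixed ball, because every $g$ with $\gamma\|g\|_K^2>\max\psi(\pm1)$ is worse than $0$.

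*Tikhonov regularization.* Take $\gamma'=\gamma$ and $a=\frac\beta2\sqrt{\sigma/(\sigma+\gamma)}$. Equation 6.3 follows from equation 6.1. By equations 6.4 and 6.5, the regularized error of every $g\in\operatorname{span}_nG_{K_x}$ exceeds that of $af$ by at least

$$\beta\kappa a^2=\frac{\beta^3\kappa}4\,\frac\sigma{\sigma+\gamma}.$$

*Ivanov regularization.* Let $t=\min\{1,r\sqrt\sigma\}$. Apply proposition 4 with $\gamma=\kappa\beta^2t/(8r^2)$, and set

$$a=r\big/\max\big\{\|f\|_K,\sqrt{\kappa/(8\gamma)}\big\}.$$

Then $af$ is feasible. Since $\gamma\|f\|_K^2\le1$, we have $\gamma r^2\le a^2\le\beta^2t$. Moreover, $(2\gamma ab_i)^2\le4\gamma a^2/\sigma\le\kappa\beta^4/2$, so equation 6.3 holds. Let $g\in\operatorname{span}_nG_{K_x}$ with $\|g\|_K\le r$. There are two cases.

- If $\|af\|_K=r$, take $\gamma'=\gamma$. The right-hand side of equation 6.4 is at least $\beta\kappa a^2$.
- Otherwise $a^2=8\gamma r^2/\kappa$, and we take $\gamma'=0$. Now $\gamma\|g-af\|_K^2\le4\gamma r^2=\kappa a^2/2$, so equation 6.5 gives $\mathcal Q(g-af)\ge\kappa a^2/2$.

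In both cases, $\mathcal E_\rho(g)-\mathcal E_\rho(af)\ge\beta\kappa a^2/2\ge\beta^3\kappa^2t/16$.

(iii) Apply proposition 4 with its parameter $\gamma$ equal to $0$. Then $\|f\|_K^2=\frac1m\sum_ib_if(x_i)\le1/\sigma$. Let $y_i=af(x_i)$, where $a^{2-q}=\min\{1,\kappa\sigma/(2\gamma)\}$. We get $\Phi_\gamma(af)\le\gamma a^2/\sigma\le\kappa a^q/2$. Since $|t|^q\ge\min\{1,t^2\}$, every $g\in\operatorname{span}_nG_{K_x}$ has $\mathcal E(g)\ge a^q\mathcal Q(f-g/a)\ge\kappa a^q$. Hence $e_n(T_\gamma)\ge\kappa a^q/2$. ∎

The shift of the index disappears when one counts units instead of measuring errors. Let $\mathcal N(t)=\min\{n\ge1:d_n^2\le tn\}$.

**Corollary 1.** *For $\psi$ as in theorem 5(ii), there exists $\Delta_0>0$, depending only on $\psi$, such that the following holds for every bounded kernel and $0<\Delta<\Delta_0$. Up to factors depending only on $\psi$, the least $n$ with $\Gamma^T_n(\gamma)\le\Delta$ is $\mathcal N(\gamma\Delta)$, and the least $n$ with $\Gamma^I_n(r)\le\Delta$ is $\mathcal N(\Delta^2/r^2)$.*

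**Proof.** Let $c,C$ be the constants for $\varepsilon=1/2$. Set $\Delta_0=c$, and take an integer $k\ge\max\{2,C^2,c^{-2}\}$. Let $t=\gamma\Delta$ or $t=\Delta^2/r^2$, respectively. For $n=2k\mathcal N(t)$, we have $d_{n/2}^2/n\le t/(2k)$, so the upper bound is at most $\Delta$. Conversely, $\Gamma_n\le\Delta<c$ forces $d^2_{kn}\le d^2_{\lfloor3n/2\rfloor}\le tkn$, so $\mathcal N(t)\le kn$. ∎

**Remark 3.** For $r=\|f^o_\gamma\|_K$ and $\|g\|_K\le r$, one has $\mathcal E(g)-\mathcal E(f^o_\gamma)\ge\Phi_\gamma(g)-\Phi_\gamma(f^o_\gamma)$. Thus $e_n(I_r)\ge e_n(T_\gamma)$, and theorem 3(ii) is optimal in the same sense as theorem 1. We do not claim that the dependence on the margin in theorem 4 is optimal, and we have not optimized the constants in theorem 5.

**Remark 4.** Let $\mathcal H_K$ be the Sobolev space $W^{k,2}([0,1]^\ell)$ with an equivalent norm, where $k>\ell/2$ is an integer. By the reproducing property, $d_n$ is the Gelfand width of its unit ball in the supremum norm, which has order $n^{1/2-k/\ell}$ (Vybíral, 2008). The three quantities in theorem 5(i) and 5(ii) then have the exact orders

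$$n^{-4k/\ell}+\gamma n^{-2k/\ell},\qquad\min\{1,n^{-2k/\ell}/\gamma\},\qquad\min\{1,rn^{-k/\ell}\}.$$

In contrast, $\|K_x-K_{x'}\|_K\ge c|x-x'|$, because the coordinate functions belong to $\mathcal H_K$. So on dense samples, the coefficient of $\|f^o_\gamma\|_G^2$ in equation 1.1 is at least of order $n^{-1-2/\ell}$, however large $k$ is.

We finally allow centers outside the sample. No lower bound in terms of widths can then hold for all kernels, since one free unit suffices for the linear kernel on a Euclidean ball. For Sobolev kernels, however, free centers do not change the rate.

**Proposition 5.** *Let $K$ be as in remark 4 and $\psi$ as in theorem 5(ii). There exists $c>0$ such that for all $n\ge1$ and $\gamma\ge n^{-2k/\ell}$, some sample with $|y_i|\le1$ satisfies*

$$\inf_{g\in\operatorname{span}_nG_K}\Phi_\gamma(g)-\min\Phi_\gamma\ge c\,n^{-2k/\ell}/\gamma.$$

**Proof.** Let $m=4n$. Rescaling a smooth bump gives points $x_1,\dots,x_m$ and functions $\varphi_i$ with disjoint supports, such that $\varphi_i(x_i)=1$ and

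$$\Big\|\sum_iv_i\varphi_i\Big\|_K^2\le C_1n^{2k/\ell}|v|^2/m\qquad(v\in\mathbb R^m).$$

Let $A$ be the Gram matrix divided by $m$. Its eigenvalues after the $n$ largest sum to at most $d_n^2$. So the $2n$ smallest are at most $d_n^2/n\le\sigma:=C_2n^{-2k/\ell}$. Let $\Pi$ project onto the span of the corresponding $2n$ eigenvectors.

Apply lemma 1 with $\alpha=1/4$, the contractions $\Pi$, $A\Pi/\sigma$, and $0$, and the subspaces $\ker\Pi+\mathbb R^S$ for $|S|\le n$. Set $b=\Pi\zeta/\sqrt{\sigma(\sigma+\gamma)}$ and $f=\frac1m\sum_ib_iK_{x_i}$. The last two bounds in equation 6.1 hold, and

$$\Sigma_S:=\frac1m\sum_{i\notin S}b_i^2\ge\frac{\kappa}{\sigma(\sigma+\gamma)}\qquad(|S|\le n).$$

Given $g\in\operatorname{span}_nG_K$, let $S$ index the bumps whose supports contain a center of $g$. Then $\varphi=\sum_{i\notin S}b_i\varphi_i$ is orthogonal to $g$, and $\langle f,\varphi\rangle_K=\Sigma_S$. By the Cauchy–Schwarz inequality,

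$$\gamma\|f-g\|_K^2\ge\frac{\gamma\Sigma_S}{C_1n^{2k/\ell}}\ge\frac{\kappa}{C_1C_2(1+C_2)}.$$

So equation 6.2 holds on $\operatorname{span}_nG_K$ with another constant. The Tikhonov part of the proof of theorem 5(ii) uses no other property of $f$, and it gives the statement. ∎

## 7 On Computing the Suboptimal Solutions

The proofs in sections 3 to 5 work for any initial set $S_0$ of at most $l<n$ indices, with $\tau_n$ replaced by $\max_i\|K_{x_i}-P_{S_0}K_{x_i}\|_K^2/(n-l)$. Equation 2.3 loses only a factor $\sqrt2$ if we merely require that no single exchange of indices doubles $\det K[S_0]$.

Greedy pivoting either spans $G_{K_x}$ within $l$ steps or gives a determinant within a factor $(l!)^2$ of the maximum (Çivril & Magdon-Ismail, 2009). In the second case, at most $2\log_2l!$ doubling exchanges are then needed. So polynomially many arithmetic operations give an initial set for which our upper bounds hold with $16n^2d_k^2/(n-k)^3$ in place of $\tau_n$.

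The algorithm of theorem 1 does not require $f^o_\gamma$, since $\langle f^o_\gamma,g\rangle_\gamma=\frac1m\sum_iy_ig(x_i)$. For convex or Hölder functionals, theorems 2 to 4 compress a given function: one runs the iteration of proposition 2 and keeps the best feasible one of at most $n+1$ candidates.

## Appendix: Two Auxiliary Lemmas

We use the inequality of Šidák (1967): for a centered gaussian vector $(Z_i)$ with arbitrary covariance, $\mathbf P\{|Z_i|\le1\text{ for all }i\}\ge\prod_i\mathbf P\{|Z_i|\le1\}$.

**Lemma 1.** *For every $\alpha\in(0,1)$, there exists $\kappa\in(0,\alpha]$ with the following property. Let $U_1,U_2,U_3$ be contractions of $\mathbb R^m$, and let $\mathcal W$ be a family of at most $4^m$ subspaces of codimension at least $\alpha m$. Then some $\zeta\in\mathbb R^m$ satisfies $U_1\zeta,U_2\zeta,U_3\zeta\in[-1,1]^m$ and $\operatorname{dist}(\zeta,W)^2\ge\kappa m$ for all $W\in\mathcal W$.*

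**Proof.** Let $\zeta$ be a standard gaussian vector. The $3m$ coordinates have variance at most $1$, so the first condition has probability at least $(2/3)^{3m}>4^{-m}$.

If $W$ has codimension $k\ge\alpha m$, then $Y=\operatorname{dist}(\zeta,W)^2$ is chi-square with $k$ degrees of freedom, and

$$\mathbf P\{Y\le\kappa m\}\le e^{m/2}\,\mathbf Ee^{-Y/(2\kappa)}=e^{m/2}(1+1/\kappa)^{-k/2}\le(e\kappa^\alpha)^{m/2}.$$

Choose $\kappa\le\alpha$ with $e\kappa^\alpha\le1/256$. By the union bound, the second condition fails with probability at most $4^{-m}$. ∎

**Lemma 2.** *Let $\psi$ be as in theorem 5(ii). There exists $\beta\in(0,\frac14]$ such that for all $u_0,s\in[-\beta,\beta]$, some probability measure $\nu$ on $[-1,1]$ satisfies*

$$\int\big(\psi(u-y)-\psi(u_0-y)\big)\,d\nu(y)\ge s(u-u_0)+\beta\min\{1,(u-u_0)^2\}\qquad(u\in\mathbb R).$$

**Proof.** Let $\lambda=2\min\psi(\pm\frac12)$ and $\Lambda=\max\psi(\pm2)$. The right derivative $\psi'$ is at least $\lambda$ on $(\frac12,+\infty)$ and at most $-\lambda$ on $(-\infty,-\frac12)$.

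The convex function $\bar\psi(u)=\frac12\int_{-1}^1\psi(u-y)dy$ has derivative $\frac12(\psi(u+1)-\psi(u-1))$. So $\bar\psi''\ge\lambda$ almost everywhere on $(-\frac12,\frac12)$. For $|u_0|\le\frac14$, it follows that $|\bar\psi'(u_0)|\le\Lambda$ and

$$\bar\psi(u)-\bar\psi(u_0)\ge\bar\psi'(u_0)(u-u_0)+\tfrac\lambda{32}\min\{1,(u-u_0)^2\}.$$

Let $\omega=\lambda/(2\lambda+2\Lambda)$. Let $\nu$ spread mass $\omega$ uniformly on $[-1,1]$, and put masses $(1-\omega)t$ at $-1$ and $(1-\omega)(1-t)$ at $1$. By the subgradient inequality at the two atoms, the required estimate holds with the coefficient $\omega\lambda/32$ and the slope

$$\omega\bar\psi'(u_0)+(1-\omega)\big(t\psi'(u_0+1)+(1-t)\psi'(u_0-1)\big).$$

This slope is at most $-\lambda/2$ for $t=0$ and at least $\lambda/2$ for $t=1$, so it takes every value in between. Take $\beta=\min\{\frac14,\omega\lambda/32\}$. ∎

## References

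Bach, F. (2013). Sharp analysis of low-rank kernel matrix approximations. In *Proceedings of COLT*.

Binev, P., Cohen, A., Dahmen, W., DeVore, R., Petrova, G., & Wojtaszczyk, P. (2011). Convergence rates for greedy algorithms in reduced basis methods. *SIAM Journal on Mathematical Analysis, 43*, 1457–1472.

Cesa-Bianchi, N., Mansour, Y., & Shamir, O. (2015). On the complexity of learning with kernels. In *Proceedings of COLT*.

Çivril, A., & Magdon-Ismail, M. (2009). On selecting a maximum volume sub-matrix of a matrix and related problems. *Theoretical Computer Science, 410*, 4801–4811.

Clarkson, K. L. (2010). Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. *ACM Transactions on Algorithms, 6*(4).

Della Vecchia, A., De Vito, E., Mourtada, J., & Rosasco, L. (2020). *The Nyström method for convex loss functions*. arXiv:2006.10016.

DeVore, R. A., & Temlyakov, V. N. (1996). Some remarks on greedy algorithms. *Advances in Computational Mathematics, 5*, 173–187.

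Gnecco, G., & Sanguineti, M. (2010). Regularization techniques and suboptimal solutions to optimization problems in learning from data. *Neural Computation, 22*, 793–829.

Li, Y., & Siegel, J. W. (2024). Entropy-based convergence rates of greedy algorithms. *Mathematical Models and Methods in Applied Sciences, 34*. arXiv:2304.13332.

Makovoz, Y. (1996). Random approximants and neural networks. *Journal of Approximation Theory, 85*, 98–109.

Musco, C., & Musco, C. (2017). Recursive sampling for the Nyström method. In *Advances in Neural Information Processing Systems, 30*.

Neumayer, S., & Ullrich, T. (2026). *A sharp bound for sampling widths in the uniform norm: Kernel D-optimal designs and oversampling*. arXiv:2609.15556.

Rakhlin, A., Shamir, O., & Sridharan, K. (2012). Making gradient descent optimal for strongly convex stochastic optimization. In *Proceedings of ICML*.

Rudi, A., Camoriano, R., & Rosasco, L. (2015). Less is more: Nyström computational regularization. In *Advances in Neural Information Processing Systems, 28*.

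Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association, 62*, 626–633.

Vybíral, J. (2008). Widths of embeddings in function spaces. *Journal of Complexity, 24*, 545–570.

Wenzel, T., Santin, G., & Haasdonk, B. (2023). Analysis of target data-dependent greedy kernel algorithms: Convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. *Constructive Approximation, 57*, 45–74.

Wild, V., Kanagawa, M., & Sejdinovic, D. (2021). *Connections and equivalences between the Nyström method and sparse variational Gaussian processes*. arXiv:2106.01121.

Zhang, T. (2002). Approximation bounds for some sparse kernel regression algorithms. *Neural Computation, 14*, 3013–3042.
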